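# Exact Local Graph Clustering with Noisy Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noisy node labels are a simple model of the side information available to a local clustering method. Back de Luca, Fountoulakis and Yang showed that label-weighted flow diffusion attains a constant F1 score for a random target cluster of size $k$. Their result needs internal edge probability $p=\omega(\sqrt{\log k/k})$ and a ratio $\gamma$ of internal to external degree that is at least a constant. We show that independent labels of any fixed accuracy better than chance allow *exact* local recovery from every seed node. For constant $\gamma$ this holds down to $p=\Theta(\log k/k)$, in nearly linear time. Under mild density conditions it holds down to $\gamma=\Theta(1/(pk))$. The rest of the graph may be chosen by an adversary who sees every edge touching the cluster. We also determine the optimal F1 score in the dense regime when the adversary sees the labels too. Finally, for sparse clusters in large graphs, we find the sharp threshold at which the F1 score of fast local algorithms jumps from 0 to 1.

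## 1 Introduction

A local graph clustering algorithm receives a seed node and must find the cluster around it while reading only a small part of the graph [1, 16]. This is hard when most edges at a typical cluster node lead out of the cluster. Node attributes can help, and Back de Luca, Fountoulakis and Yang [2] proposed to summarize them by one noisy bit per node. The bit is correct with probability $a_1$ inside the target cluster $K$ and with probability $a_0$ outside it.

They work in the local random model of [11]. Pairs inside $K$ are joined with probability $p$, pairs across its boundary are joined with probability $q$, and the remaining edges are arbitrary. Let $k=|K|$, let $\gamma$ be the ratio of the expected internal and external degrees in $K$, and let $\beta=(1-a_0)/(a_1\gamma)$. Their main theorem [2, Theorems 3.4 and A.1] assumes $a_0,a_1\ge1/2$ and $p=\omega(\sqrt{\log k/k})$. Its formal version shows that, from at least half of the seeds, flow diffusion on a label-weighted graph achieves
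$$
\mathrm{F1}\ \ge\ \Big[1+\frac{1-a_1}{2}+a_1\beta+\frac{a_1\beta^2}{2}\Big]^{-1}-o(1). \tag{1}
$$
It also gives a condition under which the labels improve on unweighted flow diffusion. That condition forces $a_0\ge 1-p/2$.

For fixed noise and fixed $\gamma$, the bound (1) stays away from 1, and it tends to 0 with $\gamma$. We ask how much of this loss is necessary.

***Exact Local Recovery with Noisy Labels:*** *How sparse can a cluster be, and how many of its edges can leave it, before noisy labels stop being enough to recover it exactly from one seed?*

Our contributions are:

1. **Exact recovery.** With independent labels and $a_0+a_1>1$, we obtain $\mathrm{F1}=1$ from every seed (Theorem 3.4). One version reaches the connectivity scale $p=\Theta(\log k/k)$, and another reaches $\gamma=\Theta(1/(pk))$. Both allow an adaptive adversary outside $K$.
2. **The optimal form of (1).** The proof of (1) allows the outside graph to depend on the labels. In that setting, for constant $\gamma$ and a cluster much smaller than the graph, we improve (1) to $[1+\lfloor\beta\rfloor/2]^{-1}$. This is optimal when $p=o(1)$ and $\beta$ is not an integer. We also bound the F1 score of *every* algorithm that ignores the labels (Theorem 3.5).
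3. **A sharp threshold.** For sparse clusters in large graphs with a non-adaptive outside, we find an explicit $\lambda^*(a_0,a_1)$ such that fast exact recovery is possible when $pk\gamma>\lambda^*$. Below $\lambda^*$, every comparably fast algorithm has F1 score $o(1)$ (Theorem 3.6).

### 1.1 Related work

Ha, Fountoulakis and Mahoney [11] introduced the local random model. They bounded the false positives of $\ell_1$-regularized PageRank when $p^2k\gtrsim\log k$, and obtained exact recovery under extra assumptions on the seed and the outside degrees. Yang and Fountoulakis [18] analyzed flow diffusion [7] with well-separated node attributes. Satayeva, Gionis and Pindiprolu [15] prove exact recovery when a metric built from side information puts every cluster node closer to the seed than every other node. We assume no such separation. To our knowledge, (1) is the best earlier guarantee for labels with constant noise in this model.

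More is known when the outside graph is Erdős–Rényi with edge probability $q$. Montanari [13] and Hajek, Wu and Xu [12] found the threshold of belief propagation for one hidden community, and Saad and Nosratinia [14] extended it to side information. Their recovery algorithms process the whole graph and use its homogeneity. The exponential recursion and the $\log^*$ depth in Appendix C are adapted from these papers. Our threshold differs from theirs because degrees need not carry information in our model. Our lower bound also covers adaptive queries at any distance from the seed. It combines the recursion with a collision argument in the style of Goldreich and Ron [10].

We use several other known ideas. Averaging over neighbors to reduce noise is analyzed in [3]. Filtering in rounds with a fresh random set of nodes is used for planted cliques in [5]. Proposition A.4 is a weighted form of the tail bounds for read-$k$ families [9]. Decoy clusters, and the counting of nearly disjoint candidates, appear in work on semi-random planted clique [17]. A contrast between random and adversarial label noise is known for $k$-means [8].

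## 2 Notations and background

Let $G=(V,E)$ be an undirected graph on $n$ nodes, and let $N(v)$ be the set of neighbors of $v$. The target cluster is $K$, the seed is $s\in K$, and node $v$ has label $y_v\in\{0,1\}$. For a nonnegative function $w$ on nodes we write $w(U)=\sum_{u\in U}w(u)$.

Logarithms are natural and $\log^*$ is the iterated logarithm. Asymptotic notation refers to $k\to\infty$, and "with high probability" means with probability $1-o(1)$. An algorithm knows the model parameters. It can read the degree, the label, or the $i$-th neighbor of a node at unit cost.

We measure an output $\hat K$ by the usual score
$$\mathrm{F1}(\hat K)=\frac{2|\hat K\cap K|}{|\hat K|+|K|}.$$
The score in [2] is $k/(k+|\hat K\triangle K|/2)$. The two agree when $\hat K\supseteq K$, so all of our recovery guarantees hold for both. Our impossibility results refer to the usual score.

## 3 Refined labels lead to exact recovery

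**Assumption 3.1.** Given $K$, the labels are independent, with $\mathbb P(y_v=1)=a_1$ for $v\in K$ and $\mathbb P(y_v=0)=a_0$ for $v\notin K$. We assume $a_0<1$ and $a_0+a_1>1$. The accuracies are constants unless stated otherwise.

We write
$$b=1-a_0,\qquad \eta=a_1-b>0,\qquad \chi^2=\frac{\eta^2}{b(1-b)}.$$

The method analyzed in [2] deletes the edges whose endpoints have different labels. It therefore loses every mislabeled node of $K$, and it reduces the boundary only by a constant factor. We instead use the labels around a node to test whether that node is in $K$.

Suppose a cluster node $v$ has $d$ internal neighbors and degree $\Delta$. The sum $\sum_{u\in N(v)}(y_u-b)$ has mean $\eta d$ and standard deviation $O(\sqrt\Delta)$. For an outside node the mean is much smaller, however the outside edges are placed. So a single average suffices when $d^2/\Delta\gg\log k$.

When $d^2/\Delta$ is only a large constant, this test makes errors at a small constant rate. We then repeat it, summing only over neighbors that passed the previous round. Most outside neighbors have been removed, so the variance drops, and the next false positive rate is exponentially smaller. We call this procedure a *sieve*. The main difficulty is that the outside graph can correlate the errors. We handle this by reading each label in only one round, and by showing that no outside label affects much of the computation for any cluster node.

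### 3.1 Exact recovery under a random graph model

**Definition 3.2 (Local random model [11]).** Each pair inside $K$ is an edge with probability $p$, and each pair with one endpoint in $K$ is an edge with probability $q$. These choices are independent of each other and of the labels. The graph $H$ on $V\setminus K$ is arbitrary. We call $H$

- *oblivious* if, given $K$, it is independent of the labels and the edges touching $K$;
- *adaptive* if it may depend on the seed and on those edges, while the labels are independent of $G$ given $K$;
- *label-aware* if it may also depend on the labels.

Set
$$d=p(k-1),\quad D=q(n-k),\quad \Delta=d+D,\quad \gamma=\frac dD,\quad \lambda=\frac{d^2}{\Delta}.$$
Note that $\tfrac12 d\min(\gamma,1)\le\lambda\le d\min(\gamma,1)$. Our method has the following steps.

> **Input:** graph $G$, seed $s$, labels $y$.
> 1. Define refined labels $\hat y_v\in\{0,1\}$ by averaging or by the sieve (Appendix A).
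> 2. Run breadth-first search from $s$, entering a node $v$ only if $\hat y_v=1$.
> 3. Return the set of nodes entered.

**Remark 3.3 (Locality).** A refined label is computed only when the search asks for it. Nodes of degree above $2\Delta$ are rejected without reading their neighbors. The running time is therefore bounded in terms of $k$, $d$, $\Delta$ and the accuracies.

**Theorem 3.4 (Simplified version).** *There is a constant $C=C(a_0,a_1)$ with the following property. Let $H$ be adaptive, and suppose that either*

1. *$q\le p/2$ and $d\min(\gamma,1)\ge C\log k$; or*
2. *$q\le p/\log^4k$, $\ d\ge\log^5k$ and $\gamma\ge C/d$.*

*Then with probability $1-O(1/k)$ the method returns exactly $K$ from every seed $s\in K$. Its running time is $O(k\Delta(1+1/\gamma)^2\log k)$ in case 1 and $k\Delta^{O(\log^*k)}$ in case 2.*

The bound (1) is informative when $\gamma=\Omega(1)$. In that regime, with $k=o(n)$, the condition $q\le p/2$ is automatic. Case 1 then raises the F1 score to 1 and weakens the density requirement to $p\ge C'\log k/k$. This is optimal up to a constant, since $G[K]$ has isolated nodes below $\log k/k$. The volume of $K$ is about $k\Delta$, so the running time is nearly linear.

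Case 2 allows a cluster node to have on the order of $d^2$ external neighbors. The running time is $k^{1+o(1)}$ when $\log\Delta=o(\log k/\log^*k)$. If intermediate results are stored, it is also never more than $O(|E|\log^*k)$.

### 3.2 The labels and their independence are both needed

**Theorem 3.5.** *Let $\gamma>0$ be fixed, let $k=o(n)$, and let $\beta=(1-a_0)/(a_1\gamma)$.*

*(a) Suppose $p=\omega(\sqrt{\log k/k})$. There is an algorithm running in time $k^{O(1)}$ such that, for every label-aware $H$, with high probability its output from every seed contains $K$ and satisfies*
$$\mathrm{F1}\ge\big[1+\lfloor\beta\rfloor/2\big]^{-1}.$$

*(b) Suppose $p=o(1)$, fix the seed $s$, and let $K$ be a uniformly random $k$-set containing $s$. For every integer $0\le m<\beta$ there is a label-aware $H$ on which every algorithm has $\mathbb E\,\mathrm{F1}\le[1+m/2]^{-1}+o(1)$.*

*(c) In the setting of (b), for every integer $0\le m<1/\gamma$ there is an adaptive $H$ on which every algorithm that ignores the labels has $\mathbb E\,\mathrm{F1}\le[1+m/2]^{-1}+o(1)$.*

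Part (a) uses only the number of nodes with each label inside and outside $K$. It therefore also covers arbitrary fixed labelings with $a_0,a_1\ge1/2$, as in [2]. It strictly improves (1) whenever there is label noise, because $\lfloor\beta\rfloor/2\le a_1\beta$. Part (b) shows that Theorem 3.4 cannot extend to label-aware graphs.

Part (c) strengthens the comparison in [2] between using and ignoring labels. For small constant $\gamma$, labels of accuracy 51% give exact recovery. On the same graphs, every label-free algorithm has expected F1 score $O(\gamma)$, regardless of its running time.

### 3.3 A sharp threshold for fast local recovery

Let $\lambda^*$ be the unique solution in $(0,1)$ of
$$(1+\chi^2)\,\lambda^*e^{1-\lambda^*}=1. \tag{2}$$

**Theorem 3.6.** *Let $\lambda>0$ be fixed. Suppose that $d=\omega(\log k)$, $\log d\le(\log k)^{1/3}$ and $n\ge k^3$.*

*(a) If $\lambda>\lambda^*$, there is an algorithm running in time $k\,d^{O(\log^*k)}$ that, for every oblivious $H$, with high probability returns exactly $K$ from every seed.*

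*(b) If $\lambda<\lambda^*$, let $K$ be a uniformly random $k$-set containing $s$, and let $H$ be Erdős–Rényi with edge probability $\Delta/(n-k)$. Then every algorithm making at most*
$$Q=k\,(\lambda^*/\lambda)^{\log k/(4\log d)}$$
*queries has $\mathbb E\,\mathrm{F1}=o(1)$.*

Here $\lambda=(1+o(1))\,pk\gamma$. The time budget $ke^{\sqrt{\log k}}$ lies between the bounds in (a) and (b). With that budget, the best F1 score that can be guaranteed jumps from 0 to 1 at $\gamma=\lambda^*/(pk)$. For example, $a_0=a_1=0.7$ gives $\lambda^*\approx0.275$. In this regime, the condition on $\gamma$ in case 2 of Theorem 3.4 is thus optimal up to a constant among algorithms of similar speed.

## 4 Conclusion

Independent noisy labels allow exact local recovery of clusters that are much sparser, and much less separated, than earlier guarantees required. Our algorithms differ from flow diffusion and use the model parameters, and we have not evaluated them experimentally. For adaptive outside graphs we locate the threshold only up to a constant factor. Whether $\lambda^*$ remains the exact threshold there is open.

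## References

[1] R. Andersen, F. Chung, K. Lang. Local graph partitioning using PageRank vectors. FOCS, 2006.

[2] A. Back de Luca, K. Fountoulakis, S. Yang. Local graph clustering with noisy labels. ICLR, 2024. arXiv:2310.08031.

[3] A. Baranwal, K. Fountoulakis, A. Jagannath. Graph convolution for semi-supervised classification: improved linear separability and out-of-distribution generalization. ICML, 2021.

[4] A. D. Barbour, P. Hall. On the rate of Poisson convergence. Math. Proc. Cambridge Philos. Soc. 95, 1984.

[5] Y. Dekel, O. Gurel-Gurevich, Y. Peres. Finding hidden cliques in linear time with high probability. Combin. Probab. Comput. 23, 2014.

[6] H. Finner. A generalization of Hölder's inequality and some probability inequalities. Ann. Probab. 20, 1992.

[7] K. Fountoulakis, D. Wang, S. Yang. $p$-Norm flow diffusion for local graph clustering. ICML, 2020.

[8] B. Gamlath, S. Lattanzi, A. Norouzi-Fard, O. Svensson. Approximate cluster recovery from noisy labels. COLT, 2022.

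[9] D. Gavinsky, S. Lovett, M. Saks, S. Srinivasan. A tail bound for read-$k$ families of functions. Random Structures Algorithms 47, 2015.

[10] O. Goldreich, D. Ron. Property testing in bounded degree graphs. Algorithmica 32, 2002.

[11] W. Ha, K. Fountoulakis, M. W. Mahoney. Statistical guarantees for local graph clustering. JMLR 22, 2021.

[12] B. Hajek, Y. Wu, J. Xu. Recovering a hidden community beyond the Kesten–Stigum threshold in $O(|E|\log^*|V|)$ time. arXiv:1510.02786.

[13] A. Montanari. Finding one community in a sparse graph. arXiv:1502.05680.

[14] H. Saad, A. Nosratinia. Recovering a single community with side information. arXiv:1809.01738.

[15] M. Satayeva, A. Gionis, M. C. Pindiprolu. Fast local graph clustering via $\ell_1$ diffusion. arXiv:2612.29304.

[16] D. A. Spielman, S.-H. Teng. A local clustering algorithm for massive graphs and its application to nearly linear time graph partitioning. SIAM J. Comput. 42, 2013.

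[17] J. Steinhardt. Does robustness imply tractability? A lower bound for planted clique in the semi-random model. arXiv:1704.05120.

[18] S. Yang, K. Fountoulakis. Weighted flow diffusion for local graph clustering with node attributes: an algorithm and statistical guarantees. ICML, 2023.

## Appendix A. Formal statement of Theorem 3.4 and proofs

Let $L=\log k$ and $S_0=\{v:\deg(v)\le2\Delta\}$. We first define the two rules for refining labels. Both set $\hat y_v=0$ for $v\notin S_0$, and both use private randomness independent of the input. Below, $C_0$ is a large absolute constant.

**Averaging.** Let $m=\lceil C_0(\Delta/(\eta d))^2L\rceil$. For $v\in S_0$, draw $u_1,\dots,u_m$ independently and uniformly from $N(v)$. Set $\hat y_v=1$ if and only if
$$\frac{\deg(v)}{m}\sum_{i=1}^m(y_{u_i}-b)\ge\frac34\eta d.$$

**Sieve.** Let $\tau_1=10$ and $\tau_{t+1}=\min(e^{\tau_t/2},10L)$. Let $R$ be the first index with $\tau_R=10L$, so that $R=O(\log^*k)$. For $1\le t\le R$ put
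$$d_t=\frac{4^{-t}d}{16},\qquad M_t=\frac{\chi^2d_t^2}{128\,\tau_t}.$$
Assign each node independently to one layer, choosing layer $V_t$ with probability $2^{-t}$ for $t=1,2,\dots$. The layer of a node is drawn when it is first needed. For $t=1,\dots,R$ define
$$N_t(v)=N(v)\cap S_{t-1}\cap V_t,$$
$$S_t=\Big\{v\in S_0:\ |N_t(v)|\le M_t\ \text{ and }\sum_{u\in N_t(v)}(y_u-b)\ge\frac{\eta d_t}{2}\Big\}.$$
For $v\in S_0$, set $\hat y_v=1$ if and only if $|N(v)\cap S_R|\ge d/2$.

**Theorem A.1 (Formal version of Theorem 3.4).** *Let $H$ be adaptive. In each of the following cases, with probability $1-O(1/k)$ the method returns $K$ from every seed in $K$.*

1. *Averaging is used, $q\le p/2$ and $\eta^2\lambda\ge C_0L$. The accuracies may depend on $k$. The time is $O(k\Delta(1+1/\gamma)^2\eta^{-2}L)$.*
2. *The sieve is used, $q\le p/L^4$, $d\ge L^5$ and $\chi^2\lambda\ge2^{28}$. The time is $k\Delta^{O(\log^*k)}$.*

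Theorem 3.4 follows because $\lambda\ge\frac12d\min(\gamma,1)$.

**Outline:** By Lemma A.6 we may assume that $G[K]$ is connected and $K\subseteq S_0$. It then suffices to show that $\hat y=1$ on $K$ and that $\hat y=0$ on the set $\partial K$ of outside neighbors of $K$. Proposition A.2 does this for averaging. For the sieve we exclude false positives (Proposition A.3), control correlated errors (Proposition A.4), and exclude false negatives (Proposition A.5). The concentration lemmas are at the end of this appendix. Throughout, $k$ is large, and in both cases $\Delta=d^2/\lambda=O(k^2)$.

**Proposition A.2.** *In case 1, with probability $1-O(1/k)$ we have $\hat y=1$ on $K$ and $\hat y=0$ on $\partial K$.*

*Proof.* Apply Lemma A.6, and Lemma A.7 with $w\equiv1$ and $x=0.58d$. We may then fix a graph in which $K\subseteq S_0$, every node of $K$ has at least $0.9d$ neighbors in $K$, and every other node has at most $0.6d$ neighbors in $K$.

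For $v\in S_0$, the sum $X(v)=\sum_{u\in N(v)}(y_u-b)$ has mean $\eta|N(v)\cap K|$. By Hoeffding's inequality, it deviates from its mean by more than $0.05\eta d$ with probability at most $2e^{-\eta^2\lambda/400}$. Given the labels, the sampled statistic deviates from $X(v)$ by more than $0.05\eta d$ with probability at most $2e^{-m\eta^2d^2/(800\Delta^2)}$.

Both bounds are $O(k^{-4})$, and $|K\cup\partial K|=O(k^3)$. Outside these events, the statistic is at least $0.8\eta d$ on $K$ and at most $0.7\eta d$ on $\partial K\cap S_0$. ∎

We turn to case 2, where $2^R=L^{o(1)}$. For a *root* $o\in K$, define probability measures $w_R,\dots,w_0$ on $K$ as follows. The measure $w_R$ is uniform on $N(o)\cap K$. To sample from $w_{t-1}$, draw $v$ from $w_t$ and then draw a uniform node of $N(v)\cap K\cap V_t$. These measures depend only on $G[K]$ and the layers.

Put $\sigma=L^{-3}$. With probability $1-O(1/k)$ the following hold.

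- **(P1)** $K\subseteq S_0$. Every $v\in K$ has between $0.9d$ and $2d$ neighbors in $K$, and at least $2^{-t}d/2$ neighbors in $K\cap V_t$ for each $t\le R$.
- **(P2)** Every $z\notin K$ has at most $d/L$ neighbors in $K$.
- **(P3)** $w_t(N(z))\le\sigma$ for every root, every $t$ and every $z\notin K$.

Property (P1) follows from Lemma A.6 and the Chernoff bound for $\mathrm{Bin}(k-1,2^{-t}p)$. Property (P2) is Lemma A.7 with $w\equiv1$ and $x=d/(2L)$.

For (P3), condition on $G[K]$ and the layers. The lower bounds in (P1) show that each $w_t$ is a mixture of uniform measures on sets of size at least $2^{-R-1}d$. Hence $\max_vw_t(v)\le L^{-5+o(1)}$. Since $q\le L^{-4}$, Lemma A.7 applies with $x=\sigma/2$. It gives failure probability $kD\exp(-L^{2-o(1)})$ for each root and each $t$.

Now fix $G$ and layers satisfying (P1)–(P3). Only the labels remain random. The set $S_{t-1}$, and hence each $N_t(v)$, is determined by the labels in $V_1\cup\dots\cup V_{t-1}$. We call these labels *the past*. The labels in $V_t$ are independent of the past. Define the set of nodes with large noise in round $t$ by
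$$F_t=\Big\{v\in S_0:\ |N_t(v)|\le M_t\ \text{ and }\ \Big|\sum_{u\in N_t(v)\setminus K}(y_u-b)\Big|\ge\frac{\eta d_t}{4}\Big\}.$$

**Proposition A.3.** *For $1\le t\le R$ we have $S_t\setminus K\subseteq F_t$, and $\mathbb P(v\in F_t\mid\text{past})\le e^{-\tau_t}$ for every $v$. Consequently $\hat y=0$ on $\partial K$ with probability $1-O(1/k)$.*

*Proof.* If $v\notin K$, then by (P2) its neighbors in $K$ contribute at most $d/L<\eta d_t/4$ to the sum defining $S_t$. This proves the inclusion.

Condition on the past, and suppose $|N_t(v)|\le M_t$. The sum defining $F_t$ has independent centered terms bounded by 1. Its variance is at most
$$\varsigma:=M_tb(1-b)=\frac{\eta^2d_t^2}{128\,\tau_t}.$$
Let $x=\eta d_t/4$. Since $d_t/\tau_t\ge L^{4-o(1)}$, we have $x/3\le\varsigma$. Bernstein's inequality bounds the probability by $2e^{-x^2/(4\varsigma)}=2e^{-2\tau_t}\le e^{-\tau_t}$.

At most $k(2\Delta)^2=O(k^5)$ nodes are adjacent to $\partial K\cap S_0$, and each lies in $F_R$ with probability at most $k^{-10}$. Suppose none of them does. Then every $v\in\partial K\cap S_0$ has $N(v)\cap S_R\subseteq K$, and (P2) gives $\hat y_v=0$. ∎

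Put $\phi_0=1$ and $\phi_t=2e^{-\tau_t}+3/L^2$ for $t\ge1$.

**Proposition A.4.** *Let $\nu$ be a measure on $S_0$ that does not depend on the labels. Suppose $\nu(S_0)\le1$ and $\nu(N(z))\le\sigma$ for all $z\in S_0\setminus K$. Then $\mathbb P(\nu(F_t)>\phi_t)\le k^{-3}$ for $1\le t\le R$.*

*Proof.* We use Finner's inequality [6]. Let $(Y_z)$ be independent, and let $f_v\ge0$ be a function of $(Y_z)_{z\in A_v}$. If $\alpha_v\ge0$ and $\sum_{v:z\in A_v}\alpha_v\le1$ for every $z$, then
$$\mathbb E\prod_vf_v^{\alpha_v}\le\prod_v(\mathbb Ef_v)^{\alpha_v}.$$

Condition on the past. Take $A_v=N_t(v)\setminus K$, $f_v=\exp(\mathbf 1\{v\in F_t\})$ and $\alpha_v=\nu(v)/\sigma$. If $z\in A_v$, then $z\in S_0\setminus K$ and $v\in N(z)$, so the hypothesis on the exponents holds. By Proposition A.3,
$$\mathbb E\big[e^{\nu(F_t)/\sigma}\mid\text{past}\big]\le\prod_v(1+2e^{-\tau_t})^{\nu(v)/\sigma}\le\exp(2e^{-\tau_t}/\sigma).$$
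Markov's inequality finishes the proof, since $\phi_t=2e^{-\tau_t}+3\sigma L$. ∎

**Proposition A.5.** *With probability $1-O(1/k)$ we have $\hat y=1$ on $K$.*

*Proof.* Call $v\in K$ *starved* in round $t$ if $|N_t(v)\cap K|<d_t$. Call it *flooded* if $|N_t(v)\setminus K|>M_t/2$.

Given the past, Hoeffding's inequality shows that a node that is not starved satisfies
$$\sum_{u\in N_t(v)\cap K}(y_u-b)\ge\tfrac34\eta d_t$$
except with probability $e^{-\eta^2d_t/8}\le k^{-3}$. Assume this for all such $v$ and all $t$. Since $M_t\ge4d$, (P1) shows that a node that is not flooded has $|N_t(v)|\le M_t$. Therefore
$$\text{every } v\in K\setminus S_t \text{ is starved, is flooded, or lies in } F_t. \tag{3}$$

Fix a root $o$. We bound the $w_t$-weight of each of the three sets in (3).

*Nodes in $F_t$.* By (P3), Proposition A.4 applies to $w_t$. So we may assume $w_t(F_t)\le\phi_t$.

*Flooded nodes.* Define $w_t'(u)=w_t(N(u))/(2\Delta)$ for $u\in S_0\setminus K$, and $w'_t(u)=0$ otherwise. This measure has total mass at most 1, because $K\subseteq S_0$. By (P3), each of its values is at most $\sigma/(2\Delta)$. Hence $w_t'(N(z))\le\sigma$ for every $z\in S_0$.

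By Propositions A.3 and A.4 we may thus assume $w'_t(S_{t-1})\le\phi_{t-1}$ for $t\ge2$. The same bound is trivial for $t=1$. It follows that
$$\sum_vw_t(v)\,|N_t(v)\setminus K|\le\sum_{u\in S_{t-1}\setminus K}w_t(N(u))\le2\Delta\phi_{t-1}.$$
So the flooded nodes have weight at most
$$\frac{4\Delta\phi_{t-1}}{M_t}=\frac{2^{17}\,16^t\,\tau_t\phi_{t-1}}{\chi^2\lambda}\le2^{-11}16^t\tau_t\phi_{t-1}.$$

*Starved nodes.* Let $\rho(v)$ be the fraction of $N(v)\cap K\cap V_t$ that lies in $S_{t-1}$. By the definition of $w_{t-1}$,
$$\sum_vw_t(v)\rho(v)=w_{t-1}(S_{t-1}).$$
By (P1), a starved node has $\rho(v)<2^{-t}/8$. Since $\rho\le1$, the nodes that are not starved have weight at least $w_{t-1}(S_{t-1})-2^{-t}/8$.

The total failure probability over all roots and rounds is $O(Rk^{-2})$. Combining the three bounds with (3) gives
$$w_t(S_t)\ge w_{t-1}(S_{t-1})-\frac{2^{-t}}8-\phi_t-2^{-11}16^t\tau_t\phi_{t-1}. \tag{4}$$

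The first two subtracted terms each sum to at most $1/8$ over $1\le t\le R$. For $t\ge2$ we have $\tau_t\phi_{t-1}\le2e^{-\tau_{t-1}/2}+30/L$. Using $\tau_1=10$ and $\tau_2=e^5$,
$$\sum_{t=1}^R16^t\tau_t\phi_{t-1}\le160+2\sum_{t=2}^R16^te^{-\tau_{t-1}/2}+o(1)<170.$$
So the third term also sums to less than $1/8$. Since $w_0(S_0)=1$, (4) yields $w_R(S_R)\ge5/8$. The root therefore has at least $\frac58\cdot0.9d>d/2$ neighbors in $S_R$, and $\hat y_o=1$. ∎

It remains to bound the running time. The search asks for $O(k\Delta)$ refined labels. Under averaging, each costs $O(m)$. Under the sieve, each is computed by a recursion of depth $R+1$ with branching at most $2\Delta$. This completes the proof of Theorem A.1.

### A.1 Concentration results

**Lemma A.6 (Degrees in $K$).** *If $d\ge C_0L$, then with probability $1-O(1/k)$ the graph $G[K]$ is connected, and every $v\in K$ has degree at most $2\Delta$ and between $0.9d$ and $2d$ neighbors in $K$.*

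*Proof.* The degree bounds follow from the Chernoff bound and a union bound over $K$. The probability that $G[K]$ is disconnected is at most $\sum_{1\le j\le k/2}k^je^{-pjk/2}=O(1/k)$. ∎

**Lemma A.7 (Weight seen by an outside node).** *Let $w:K\to[0,\omega]$ be fixed, and let $x\ge1.1\,q\,w(K)$. Then*
$$\mathbb P\big(\exists z\notin K:\ w(N(z)\cap K)>x+\omega\big)\le kD\,e^{-x/(330\omega)}.$$

*Proof.* Such a node $z$ has a neighbor $v\in K$, and its other neighbors in $K$ have total weight more than $x$. For a fixed pair $(v,z)$ these two events are independent. The first has probability $q$. By the Chernoff bound, the second has probability at most $e^{-x/(330\omega)}$. Sum over the $k(n-k)$ pairs. ∎

## Appendix B. Proof of Theorem 3.5

Here $\Delta=O(d)$ and $q=o(p)$.

### B.1 The algorithm

For $s\in K$ write $I_s=N(s)\cap K$. Since $p^2k=\omega(\log k)$, the Chernoff bound and Lemma A.7 give the following with high probability, uniformly over the nodes involved.

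- **(E1)** Every $s\in K$ lies in $S_0$ and has $|I_s|=(1+o(1))d$. It has $(1+o(1))a_1d$ neighbors with label 1 in $K$, and $(1+o(1))(1+\beta)a_1d$ neighbors with label 1 in total.
- **(E2)** Any two distinct nodes of $K$ have $(1+o(1))p^2k$ common neighbors in $K$.
- **(E3)** Every $z\notin K$ has $o(d)$ neighbors in $K$ and $o(p^2k)$ neighbors in each $I_s$.

None of these events involves $H$. The rest of the argument is deterministic.

Call $u,z\in S_0$ *linked* if $u=z$ or if they have at least $p^2k/2$ common neighbors in $S_0$. Let $\Gamma(u)$ be the set of nodes linked to $u$. Counting paths of length two gives $|\Gamma(u)|=O(\Delta^2/(p^2k))=O(k)$. By (E2), any two nodes of $K$ are linked.

Fix the seed $s$ and a node $z\in S_0\setminus K$. We count paths of length two from $z$ according to their middle node. By (E3), the number ending in $K$ is at most $2\Delta\cdot o(d)+o(d)\cdot2\Delta=o(d^2)$. The number ending in $I_s$ is at most
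$$2\Delta\cdot o(p^2k)+o(d)\cdot2p^2k+2d=o(dp^2k),$$
where the three terms count middle nodes outside $K$, in $K\setminus\{s\}$, and equal to $s$. Dividing by $p^2k/2$ gives
$$|\Gamma(z)\cap K|=o(k),\qquad|\Gamma(z)\cap I_s|=o(d). \tag{5}$$

For each $u\in N(s)\cap S_0$, the algorithm forms $W_u=\Gamma(s)\cap\Gamma(u)$ and the candidate
$$A_u=\{z\in W_u:\ |\Gamma(z)\cap W_u|\ge k/2\}.$$
By (5),
$$\sum_{u\in I_s}|W_u\setminus K|=\sum_{z\in\Gamma(s)\setminus K}|\Gamma(z)\cap I_s|=o(kd).$$
So for some $u\in I_s$, the set $W_u$ consists of $K$ and $o(k)$ other nodes. For this $u$, (5) gives $A_u=K$.

Fix a small constant $\epsilon>0$. The algorithm keeps a candidate $A$ if

1. $|A|=k$ and any two nodes of $A$ are linked;
2. $A$ contains at least $(1-\epsilon)a_1d$ neighbors of $s$ with label 1;
3. every $z\in\Gamma(s)\setminus A$ is linked to at most $\epsilon d$ nodes of $A\cap N(s)$.

It returns the union of the kept candidates. All of this takes time $k^{O(1)}$. By (E1), (E2) and (5), the set $K$ is kept.

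Suppose that $A\ne A'$ are both kept, and choose $z\in A'\setminus A$. This node is linked to all of $A\cap A'\cap N(s)$, so that set has at most $\epsilon d$ elements. If $J=\lfloor\beta\rfloor+2$ distinct sets were kept, then $s$ would have at least
$$J(1-\epsilon)a_1d-\binom J2\epsilon d$$
neighbors with label 1. Since $J>1+\beta$, this contradicts (E1) when $\epsilon$ is small. The output therefore contains $K$ and has at most $(1+\lfloor\beta\rfloor)k$ nodes. This proves (a). ∎

### B.2 The lower bounds

We use the following consequence of [4]. A sum of independent Bernoulli variables with parameters at most $p$ is within total variation distance $p$ of the Poisson law with the same mean.

For (b), let $k_c$ and $n_c$ be the numbers of nodes with label $c$ in $K\setminus\{s\}$ and in $V\setminus K$. Since $m<\beta<1/\gamma$ and $1-a_1<a_0$, we have $ma_1d<bD$ and $m(1-a_1)d<a_0D$. Thus, with high probability, $mpk_c\le qn_c$ and $n_c>mk$ for $c=0,1$.

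Condition on the label vector and on such counts. Then $K\setminus\{s\}$ is uniform among the sets with these counts. Define $q_c\in[0,q]$ by
$$mpk_c+q_c(n_c-mk_c)=qn_c.$$

Consider the following auxiliary law $\mathbb S$. Choose sets $K_0,\dots,K_m$ uniformly at random, subject to having these label counts and meeting pairwise exactly in $s$. Then draw edges independently:

- a pair inside some $K_i$ is joined with probability $p$;
- $s$ is joined to a node with label $c$ outside $\bigcup_iK_i$ with probability $q_c$;
- every other pair is joined with probability $q$.

Take $K=K_0$. Given $K_0$, the edges inside $K_0$ and the edges leaving $K_0$ from nodes other than $s$ have the law in Definition 3.2. They are independent of $N(s)\setminus K_0$.

In both models, the two label classes of $N(s)\setminus K_0$ are independent, and each is uniform given its size. Also in both models, the size of class $c$ is a sum of independent Bernoulli variables with parameters at most $p$ and total mean $qn_c$. So the two laws of the edges touching $K$ differ by at most $4p$ in total variation.

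The adversary draws $H$ from its conditional law under $\mathbb S$, given $K_0$ and the edges touching it. If that law is undefined, it picks any $H$. The resulting law of $(K,G)$ is within $4p$ of the law of $(K_0,G)$ under $\mathbb S$.

Under $\mathbb S$, the sets $K_i$ are exchangeable given the graph and the labels. Every output $\hat K$ satisfies
$$\frac1{m+1}\sum_{i=0}^m\frac{2|\hat K\cap K_i|}{|\hat K|+k}\le\frac2{m+1}\cdot\frac{\min(|\hat K|,(m+1)k)+m}{|\hat K|+k}\le\frac2{m+2}+\frac2k.$$
This proves (b).

For (c), run the same construction with all nodes in a single class. The required inequality becomes $md\le D$, which holds because $m<1/\gamma$. The graph is then independent of the labels given $K$, so $H$ is adaptive. The sets $K_i$ are exchangeable given the graph, which is all that a label-free algorithm sees. ∎

## Appendix C. Proof of Theorem 3.6

Let $\ell(1)=a_1/b$ and $\ell(0)=(1-a_1)/(1-b)$ be the likelihood ratio of a label, and put $\Lambda=1+\chi^2$. For a $\mathrm{Ber}(b)$ label, $\mathbb E\ell=1$ and $\mathbb E\ell^2=\Lambda$. For a $\mathrm{Ber}(a_1)$ label, $\mathbb E\ell=\Lambda$. Equation (2) reads $\Lambda=e^{\lambda^*-1}/\lambda^*$.

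### C.1 Recovery above the threshold

Since $d=\omega(\log k)$, there are integers $B=(1+o(1))\Delta$ and $d'=(1-o(1))d$ such that, with high probability, every node of $K$ has degree at most $B$ and at least $d'+3$ neighbors in $K$. Note that $d'^2/B\to\lambda$ and $d'/B\to0$.

A *null tree* is a complete $B$-ary tree with independent $\mathrm{Ber}(b)$ labels. A *planted tree* is the same, except that the labels on a complete $d'$-ary subtree, with the same root and depth, are $\mathrm{Ber}(a_1)$. Subscripts 0 and 1 refer to these two laws. A *score* is a randomized function of a labeled tree that is nondecreasing in the labels and whose law is unchanged by reordering children. A *test* is a $\{0,1\}$-valued score.

**Proposition C.1.** *If $\lambda>\lambda^*$, there is a test $f$ on trees of depth $r=O(\log^*k)$, computable in time $B^{O(r)}$, with $\mathbb P_0(f=1)\le k^{-3}$ and $\mathbb P_1(f=0)\le k^{-3}$.*

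*Proof.* Given a score $f$, define a score on trees one level deeper by
$$Z_f=\sum_{i=1}^Bf(T_i)-\frac1B\sum_{i=1}^{B^2}f(T_i').$$
Here $T_i$ are the subtrees at the children of the root, and $T'_i$ are null trees simulated by the algorithm. Every evaluation uses fresh randomness, so all terms are independent. We have
$$\mathbb E_0Z_f=0,\qquad\mathbb E_1Z_f=d'(\mathbb E_1f-\mathbb E_0f),$$
$$\mathrm{Var}_0Z_f=(B+1)\mathrm{Var}_0f,\qquad \mathrm{Var}_1Z_f=(B+1-d')\mathrm{Var}_0f+d'\,\mathrm{Var}_1f.$$

*Step 1: small constant error.* Consider a score of fixed depth that is bounded uniformly in $k$. Say it has *strength* $x$ if $\mathrm{Var}_0f\to v>0$ and $\mathbb E_1f-\mathbb E_0f\to\sqrt{xv}$. The root label has strength $\chi^2$.

Suppose $f$ has strength $x$, and put $\mu=\sqrt{\lambda x}$. By the Lindeberg central limit theorem, $Z=Z_f/\sqrt{Bv}$ converges in law to $\mathcal N(0,1)$ on null trees and to $\mathcal N(\mu,1)$ on planted trees. For a constant $A$, define the bounded score
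$$f'=\ell(y_{\rm root})\exp\big(\mu\min(Z,A)-\mu^2/2\big).$$
Its moments converge as $k\to\infty$. If we then let $A\to\infty$, the limit of $\mathbb E_0f'$ tends to 1, and the limits of $\mathbb E_0f'^2$ and $\mathbb E_1f'$ tend to $\Lambda e^{\mu^2}$. So the strength of $f'$ can be made arbitrarily close to $\Lambda e^{\lambda x}-1$.

By (2),
$$\Lambda e^{\lambda^*x}=\frac{e^{\lambda^*(1+x)-1}}{\lambda^*}\ge1+x.$$
Since $\lambda>\lambda^*$ and $\Lambda>1$, the function $\Lambda e^{\lambda x}-1-x$ is positive on $[0,\infty)$. It tends to infinity, so its infimum is positive. Each iteration can therefore increase the strength by a fixed amount. For any constant $\epsilon_0>0$, after a constant number of iterations the test $\mathbf 1\{Z\ge\mu/2\}$ has both error probabilities at most $\epsilon_0$ for large $k$.

*Step 2: amplification.* Suppose a test $f$ has both errors at most $\epsilon\le1/4$. Then $\mathbb E_1Z_f\ge d'/2$, and both variances of $Z_f$ are at most $(B+1)\epsilon$. By Bernstein's inequality, the test $\mathbf 1\{Z_f\ge d'/4\}$ has both errors at most
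$$\exp\big(-c\min(1/\epsilon,\,d)\big),$$
where $c=c(\lambda)>0$. Choose $\epsilon_0$ small in terms of $c$. Since $cd\ge3\log k$, after $O(\log^*k)$ repetitions both errors are at most $k^{-3}$.

Each level multiplies the evaluation cost by $O(B^2)$. ∎

*Proof of Theorem 3.6(a).* The algorithm starts by accepting $s$. For every accepted node $v$ and every neighbor $u$ of degree at most $B$, it does the following.

1. Build a breadth-first tree of depth $r$ from $u$, using only nodes other than $v$ that have degree at most $B$.
2. Complete it to a $B$-ary tree by adding artificial nodes with independent $\mathrm{Ber}(b)$ labels.
3. Accept $u$ if the test of Proposition C.1 returns 1.

We have $(rB)^{O(r)}=k^{o(1)}$, which gives two structural facts with high probability.

First, let $H'$ be the subgraph of $H$ induced by its nodes of $H$-degree at most $B$. Since $H$ is oblivious, the expected number of pairs of distinct boundary edges of $K$ whose outside endpoints are within distance $r$ in $H'$ is at most
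$$k^2q^2(n-k)(B+1)^r=\frac{k^2D^2(B+1)^r}{n-k}=o(1).$$
So we may assume that there is no such pair.

Second, the expected number of subgraphs of $G[K]$ with $j\le4r+1$ nodes and $j+1$ edges is at most $\sum_{j\le 4r+1}k^j(j^2p)^{j+1}=k^{-1+o(1)}$. So we may assume that there is none. Then the node set of any tree of depth at most $r$ in $G[K]$ spans at most one further edge.

Now take an edge $(v,u)$ with $v\in K$ and $\deg(u)\le B$. If $u\notin K$, the first fact shows that the tree from $u$ contains no node of $K$. The completed tree is then exactly a null tree.

If $u\in K$, the first fact shows that a tree path that leaves $K$ never returns. So the tree nodes in $K$ form a breadth-first tree of $G[K]-v$. Consider such a node at depth less than $r$. All its neighbors in $K$ are its children, except possibly $v$, its parent, and one more node. The completed tree thus contains a complete $d'$-ary subtree inside $K$, and its labels stochastically dominate those of a planted tree.

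In both cases the decision is wrong with probability at most $k^{-3}$. A union bound over at most $kB$ pairs $(v,u)$ shows that the output is the component of $s$ in $G[K]$. By Lemma A.6, this component is $K$. The time is $kB^{O(r)}=k\,d^{O(\log^*k)}$. ∎

### C.2 Failure below the threshold

We allow stronger queries: a query names any node and returns its label and its entire list of neighbors. By fixing its random bits, we may assume that the algorithm is deterministic. We may also assume that it never repeats a query, and we round $Q$ down to an integer. A node is *seen* if it is $s$, has been queried, or has appeared in a returned list. Put
$$M=3Q\Delta,\qquad h=\sqrt k/d,\qquad\theta=d/\Delta.$$
Both $Q$ and $M$ are $k^{1+o(1)}$.

We first analyze an *ideal model*. The seed is the root of a Galton–Watson tree with $\mathrm{Poi}(\Delta)$ offspring. The root is marked. Each child of a marked node is marked independently with probability $\theta$, and no other node is marked. Labels are $\mathrm{Ber}(a_1)$ on marked nodes and $\mathrm{Ber}(b)$ on the others. Newly revealed children receive uniformly random unused names. A query to an unseen name starts a new unmarked tree.

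**Proposition C.2.** *If $\lambda<\lambda^*$, then in the ideal model, with high probability, the algorithm sees at most $M$ nodes and at most $h$ marked nodes.*

*Proof.* The number of seen nodes is stochastically dominated by $1+Q+\mathrm{Poi}(Q\Delta)$. This gives the first claim.

Let $U$ consist of those among the first $M$ seen nodes that lie in the seed's tree. They have depth at most $Q$, so we cut the tree at that depth. Let $\mathbb E_0$ refer to the same random tree with all labels $\mathrm{Ber}(b)$.

Given the shape of the tree, let $\mathcal L_v$ be the likelihood ratio of the labels in the subtree of $v$, conditional on $v$ being marked. Then
$$\mathcal L_v=\ell(y_v)\prod_{u\text{ child of }v}(1-\theta+\theta\mathcal L_u).$$
Let $\kappa_i=\mathbb E_0\mathcal L_v^2$ for a node $v$ that is $i$ levels above the cut. Using $\mathbb E_0\mathcal L_u=1$, $\Delta\theta^2=\lambda$ and the Poisson generating function, we get
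$$\kappa_0=\Lambda,\qquad\kappa_{i+1}=\Lambda e^{\lambda(\kappa_i-1)}.$$
By (2), $\Lambda\le\Lambda e^{\lambda^*(1/\lambda^*-1)}=1/\lambda^*$. Induction gives $\kappa_i\le1/\lambda^*$ for all $i$.

A node $z$ at depth $j$ is marked with probability $\theta^j$. Let $P$ be the path from the root to $z$. Conditional on $z$ being marked, the likelihood ratio of all labels in the tree is
$$\mathcal L^{(z)}=\prod_{v\in P}\Big(\ell(y_v)\prod_{\substack{u\text{ child of }v\\ u\notin P}}(1-\theta+\theta\mathcal L_u)\Big).$$
For $X\sim\mathrm{Poi}(\Delta)$ we have $\mathbb E[Xg(X-1)]=\Delta\,\mathbb Eg(X)$. So summing over the next node of the path contributes a factor $\Delta$, and leaves a $\mathrm{Poi}(\Delta)$ number of independent subtrees off the path. Applying this at each level gives
$$\mathbb E_0\sum_{z\text{ at depth }j}\big(\mathcal L^{(z)}\big)^2=\Delta^j\prod_{i=0}^j\kappa_{Q-i}\le\Delta^j(\lambda^*)^{-j-1}.$$

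The set $U$ is a function of the labeled tree and of independent randomness, and $|U|\le M$. By a change of measure and the Cauchy–Schwarz inequality, the expected number of marked nodes of $U$ at depth $j$ is
$$\theta^j\,\mathbb E_0\sum_{z\in U\text{ at depth }j}\mathcal L^{(z)}\ \le\ \sqrt{M/\lambda^*}\,(\lambda/\lambda^*)^{j/2}. \tag{6}$$

This expectation is also at most $d^j$, the expected number of all marked nodes at depth $j$. Use that bound for $j\le\log k/(3\log d)$, and use (6) for larger $j$. The expected number of marked nodes in $U$ is then at most
$$2k^{1/3}+O\Big(\sqrt{k\Delta}\,(\lambda/\lambda^*)^{\log k/(24\log d)}\Big).$$
This is $o(h)$, because $\Delta=O(d^2)$ and $\log k/\log d\ge(\log k)^{2/3}=\omega(\log d)$. Markov's inequality finishes the proof. ∎

*Proof of Theorem 3.6(b).* Mark the nodes of $K$ in the real graph. We couple the real and ideal explorations, including the marks of seen nodes, for as long as at most $M$ nodes and at most $h$ marked nodes have been seen.

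Given such a history in the real model, the unseen part of $K$ is a uniform subset of the unseen nodes, by symmetry. Given also $K$, the pairs with no queried endpoint and the labels of unqueried nodes keep their original independent laws. In particular, the names of newly revealed neighbors are uniform, as in the ideal model. The coupling can fail at a query to $v$ only in the following ways.

1. The node $v$ is unseen and lies in $K$. This has probability at most $k/(n-M)$.
2. The node $v$ is marked, and either it has an edge to a seen but unqueried marked node, or its number of new marked neighbors fails to couple with $\mathrm{Poi}(d)$. That number is $\mathrm{Bin}(k-h',p)$ for some $1\le h'\le h$. By the Poisson approximation in Appendix B.2, the probability is $O(ph)$. There are at most $h$ queries to marked nodes.
3. A discrepancy involves pairs that are not inside $K$. It is an edge to a seen but unqueried node, an edge from an unmarked $v$ to a new node of $K$, or a failure to couple the number of new unmarked neighbors with its Poisson law. Each such pair has edge probability $O(\Delta/n)$, and at most $M$ nodes have been seen. So the probability is $O(\Delta(M+k)/n)$.

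The total failure probability is
$$O\big(ph^2+Q\Delta(M+k)/n\big)=O(1/d)+k^{2+o(1)}/n=o(1).$$

By Proposition C.2, with high probability the real algorithm therefore sees at most $M$ nodes and at most $h$ nodes of $K$. Given any such history, each unseen node lies in $K$ with probability at most $k/(n-M)$. Hence
$$\mathbb E\,\mathrm{F1}\le\frac{2h}{k}+\frac{2k}{n-M}+o(1)=o(1).\qquad∎$$
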